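# THE ABADIE CONSTRAINT QUALIFICATION AND EXACT ERROR BOUND EXPONENTS FOR MPEC-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with equilibrium constraints (MPEC) is called MPEC-convex if its ordinary inequality constraints are convex and continuously differentiable and its other constraint functions are affine. Flegel and Kanzow showed that, for such programs, a Slater-type condition implies their Abadie-type constraint qualification MPEC-ACQ. We ask what MPEC-ACQ itself implies for this class. We prove that it holds at all feasible points near a given one if and only if a Lipschitz error bound holds there. For real analytic data, MPEC-ACQ at the given point suffices, and it is equivalent to a new Slater-type condition. For analytic data we also determine the best exponent of a local error bound. It equals $1/\nu^*$, where $\nu^*$ is the first index at which an explicit sequence of cones, starting with the MPEC-linearized cone, reaches the tangent cone. For convex polynomials of degree at most $D\ge2$ in $n$ variables, of which $q$ are active and not affine, we obtain $\nu^*\le D^{\min\{n,q\}}$. This is sharp for even $D$.

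**Key Words.** Equilibrium constraints, Abadie constraint qualification, Slater constraint qualification, error bounds, convex polynomials.

## 1 Introduction

We study the program

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0. \tag{1}$$

The components of $g:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable, and $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$ are affine. Following Flegel and Kanzow [6], we call (1) *MPEC-convex*. Its feasible set $\mathcal Z$ is a finite union of convex sets, one for each branch of the complementarity conditions. The objective $f$ plays no role below.

In [6], the constraint qualification MPEC-ACQ is introduced. It is shown to hold if every branch satisfies the standard Abadie condition [6, Corollary 3.4], and, for (1), under a Slater-type condition [6, Theorem 3.9]. Ye [17] gave a piecewise Slater condition. All of these conditions are only sufficient.

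A Lipschitz error bound, which is the usual basis for exact penalization, also implies MPEC-ACQ. Many sufficient conditions for such a bound are known, see [1, 3, 7, 9, 16]. For $l=0$, Li [10] proved that the Abadie condition at the feasible points is equivalent to local Lipschitz error bounds. His theorem does not settle the case $l>0$, because an MPEC can satisfy MPEC-ACQ although some of its branches violate the Abadie condition.

Without a constraint qualification, analytic systems still have Hölder error bounds [11]. Wang and Pang [15] gave an exponent for convex quadratic systems in terms of a degree of singularity. For convex polynomials of degree at most $D$, the best general exponent known to us is that of Borwein, Li and Yao [4], namely

$$\max\Big\{\frac{2}{(2D-1)^n+1},\ \frac1{\binom{n-1}{\lfloor (n-1)/2\rfloor}D^n}\Big\}. \tag{2}$$

In this paper we ask whether the gap between the two cones in MPEC-ACQ determines the error bound of an MPEC-convex program. We prove the following.

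- MPEC-ACQ holds if and only if the branches with maximal linearized cone satisfy the Abadie condition (Theorem 3.1).
- MPEC-ACQ near a point is equivalent to a Lipschitz error bound at that point (Theorem 3.2). For analytic $g$, both are equivalent to MPEC-ACQ at the point alone, and to a Slater-type condition (Theorem 3.5).
- For analytic $g$, a finite sequence of cones between the linearized cone and the tangent cone gives the best exponent exactly (Theorem 3.11). For convex polynomials, (2) can be replaced by $D^{-n}$, with or without complementarity constraints (Corollary 3.12).

We are not aware of an earlier exact determination of the exponent for convex analytic systems, even for $l=0$. Our cones are a weighted form of facial reduction [5], which is also the idea behind [15]. The use of directions along which a convex analytic function is constant is classical [2]. Lemma 3.6 is a form of a result of Schulz [14].

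Section 2 collects definitions and two estimates. Section 3 contains the results. Section 4 compares them with branchwise conditions and tests the assumptions, and Section 5 is a summary.

We write $\operatorname{ri}$ for the relative interior, and $a\perp K$ if $a^Td=0$ for all $d\in K$. "Analytic" means real analytic on $\mathbb R^n$. The letter $\kappa$ denotes positive constants that do not depend on $z$ and may change between occurrences.

## 2 Constraint Qualifications and Error Bounds

Let $z^*\in\mathcal Z$ and $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$. Let $\alpha$, $\beta$ and $\gamma$ consist of the indices $i$ for which, at $z^*$, we have $G_i=0<H_i$, $G_i=0=H_i$ and $G_i>0=H_i$, respectively.

We denote the Bouligand tangent cone to $\mathcal Z$ by $\mathcal T(z^*)$. The cone $\mathcal T^{lin}_{\rm MPEC}(z^*)$ consists of all $d$ with

$$\nabla g_i(z^*)^Td\le0\ \ (i\in\mathcal I_g),\qquad \nabla h_i^Td=0\ \ (i=1,\dots,p),$$
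$$\nabla G_i^Td=0\ \ (i\in\alpha),\qquad \nabla H_i^Td=0\ \ (i\in\gamma),\qquad \min\{\nabla G_i^Td,\nabla H_i^Td\}=0\ \ (i\in\beta).$$

Infeasibility is measured by the natural residual

$$r(z):=\max_{i,j,k}\big\{0,\ g_i(z),\ |h_j(z)|,\ |\min\{G_k(z),H_k(z)\}|\big\}.$$

**Definition 2.1** *MPEC-ACQ holds at $z^*$ if $\mathcal T(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)$. The Guignard condition MPEC-GCQ holds if these two cones have the same polar. An error bound with exponent $\theta\in(0,1]$ holds at $z^*$ if*

$$\operatorname{dist}(z,\mathcal Z)\le\kappa\,r(z)^\theta\quad\text{for all $z$ near $z^*$.}$$

*For $\theta=1$ we speak of a Lipschitz error bound.*

From now on we translate $z^*$ to the origin. A *branch* is a partition $b=(\beta_1,\beta_2)$ of $\beta$. Its constraints, without those inactive at $z^*$, are

$$g_{\mathcal I_g}\le0,\quad h=0,\quad G_\alpha=0,\quad H_\gamma=0,\quad G_\beta\ge0,\quad H_\beta\ge0, \tag{3a}$$
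$$G_{\beta_1}\le0,\quad H_{\beta_2}\le0. \tag{3b}$$

Splitting each equation into two inequalities, we write (3) as

$$c_j(z)=a_j^Tz+\varphi_j(z)\le0\qquad(j\in J_b),$$

where $a_j:=\nabla c_j(0)$. Each $\varphi_j$ is convex and nonnegative, and $\varphi_j(0)=0$. Put

$$Z_b:=\{z\mid c_j(z)\le0\ \forall j\in J_b\},\qquad L_b:=\{d\mid a_j^Td\le0\ \forall j\in J_b\},\qquad r_b:=\max_{j\in J_b}\{0,c_j\}.$$

Let $T_b$ be the tangent cone to $Z_b$ at $0$. Convexity gives $Z_b\subseteq T_b\subseteq L_b$, and [6, Lemma 3.1] states that

$$\mathcal T(z^*)=\bigcup_bT_b,\qquad \mathcal T^{lin}_{\rm MPEC}(z^*)=\bigcup_bL_b.$$

Since $|\min\{s,t\}|=\min\{\max\{|s|,-t\},\max\{|t|,-s\}\}$, we also have, for $z$ near $0$,

$$r(z)=\min_br_b(z),\qquad \operatorname{dist}(z,\mathcal Z)=\min_b\operatorname{dist}(z,Z_b). \tag{4}$$

We use Hoffman's lemma [8] in the following form. The distance of $z$ to a cone defined by finitely many homogeneous linear inequalities is at most a constant times their largest violation at $z$.

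**Lemma 2.2** *For all branches $b,b'$ and all $z$, the following hold.*

(a) $\operatorname{dist}(z,L_b)\le\kappa\,r_b(z)$.

(b) $r_{b'}(z)\le r_b(z)+\kappa\operatorname{dist}(z,L_{b'})$.

(c) *If $L_b\subseteq L_{b'}$, then $r_{b'}\le\kappa\,r_b$. In particular, $Z_b\subseteq Z_{b'}$.*

(d) *If $L_{b'}$ meets $\operatorname{ri}L_b$, then $L_b\subseteq L_{b'}$.*

**Proof.** Statement (a) follows from Hoffman's lemma and $a_j^Tz\le c_j(z)$. The branches share the constraints (3a). The functions in (3b) for $b'$ are linear and vanish on $L_{b'}$. This gives (b), and (a) and (b) give (c). The same functions are nonnegative on $L_b$. If they vanish at a relative interior point of $L_b$, they vanish on all of $L_b$, which proves (d). □

For a convex cone $K$ with $0\in K\subseteq L_b$, define

$$J_b(K):=\{j\in J_b\mid a_j\not\perp K\},\qquad S_b(K):=\{z\in\operatorname{span}K\mid c_j(z)\le0\ \forall j\in J_b(K)\}.$$

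Since $a_j^Td\le0$ on $K$, we have

$$a_j^Td<0\quad\text{for all } j\in J_b(K),\ d\in\operatorname{ri}K. \tag{5}$$

Hence $S_b(K)$ has a Slater point, and Robinson's argument [12] applies.

**Lemma 2.3** *For $z$ near $0$, we have $\operatorname{dist}(z,S_b(K))\le\kappa\big(\operatorname{dist}(z,K)+r_b(z)\big)$.*

**Proof.** By (5), there are $\hat z\in K$ and $\delta>0$ with $c_j(\hat z)\le-\delta$ for $j\in J_b(K)$. Let $y$ be the projection of $z$ onto $\operatorname{span}K$, and let $\varepsilon:=\max_{j\in J_b(K)}\{0,c_j(y)\}$. Local Lipschitz continuity gives $\varepsilon\le r_b(z)+\kappa\operatorname{dist}(z,K)$. By convexity, the point $(\delta y+\varepsilon\hat z)/(\delta+\varepsilon)$ lies in $S_b(K)$. Its distance to $y$ is at most $\varepsilon\|y-\hat z\|/\delta$. □

## 3 Abadie-type Approach to Error Bounds

Section 3.1 characterizes the Lipschitz error bound, and Section 3.2 relates it to Slater points. Section 3.3 determines the best exponent for analytic data.

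### 3.1 MPEC-ACQ and the Lipschitz Error Bound

We call a branch $b$ *maximal* if $L_b$ is not properly contained in any $L_{b'}$. Restricting [6, Corollary 3.4] to these branches turns it into an equivalence.

**Theorem 3.1** *The MPEC-convex program (1) satisfies MPEC-ACQ at $z^*$ if and only if $T_b=L_b$ for every maximal branch $b$.*

**Proof.** The cones $L_b$ of the maximal branches cover $\mathcal T^{lin}_{\rm MPEC}(z^*)$, so the condition is sufficient.

Conversely, let $b$ be maximal and $d\in\operatorname{ri}L_b$. By MPEC-ACQ, $d\in T_{b'}\subseteq L_{b'}$ for some $b'$. Lemma 2.2(d) and maximality give $L_b=L_{b'}$. Then $Z_b=Z_{b'}$ by Lemma 2.2(c), so $d\in T_b$. Taking closures gives $L_b=T_b$. □

We can now extend Li's theorem to MPECs.

**Theorem 3.2** *For a feasible point $z^*$ of the MPEC-convex program (1), the following are equivalent.*

(a) *A Lipschitz error bound holds at $z^*$.*

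(b) *MPEC-ACQ holds at all feasible points in a neighborhood of $z^*$.*

(c) *MPEC-ACQ holds at $z^*$, and MPEC-GCQ holds at all feasible points in a neighborhood of $z^*$.*

(d) *For every maximal branch $b$, the sets $Z_b$ and $S_b(L_b)$ coincide near $z^*$.*

**Proof.** (a)⇒(b). Let $w\in\mathcal Z$ be near $z^*$ and $d\in\mathcal T^{lin}_{\rm MPEC}(w)$. Then $r(w+td)=o(t)$ as $t\searrow0$. Hence $\operatorname{dist}(w+td,\mathcal Z)=o(t)$, and $d\in\mathcal T(w)$.

(b)⇒(c) is immediate.

(c)⇒(d). Let $U$ be an open ball around $0$ on which (4) holds, the constraints inactive at $0$ stay inactive, and all feasible points satisfy MPEC-GCQ. Let $b$ be maximal, and put $V:=\operatorname{span}L_b$ and $S:=S_b(L_b)$. Clearly $Z_b\subseteq S$.

Theorem 3.1 gives $T_b=L_b$, so $Z_b$ has affine hull $V$ and $\operatorname{ri}Z_b\subseteq\operatorname{ri}L_b$. By (5), a small positive multiple of a point of $\operatorname{ri}Z_b$ gives

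$$\hat z\in U\cap\operatorname{ri}Z_b\quad\text{with}\quad c_j(\hat z)<0\ \ \forall j\in J_b(L_b). \tag{6}$$

Suppose that some $y\in S\cap U$ is not in $Z_b$. Let $w$ be the last point of $Z_b$ on the segment from $\hat z$ to $y$. It lies strictly between the endpoints and on the relative boundary of $Z_b$. We show that MPEC-GCQ fails at $w$.

For $j\in J_b(L_b)$, convexity gives $a_j^Tw\le c_j(w)<0$. Hence $w\in\operatorname{ri}L_b$. If $w\in Z_{b'}$, then $w\in L_{b'}$, and Lemma 2.2 together with maximality gives $Z_{b'}=Z_b$. Thus $\mathcal Z$ coincides with $Z_b$ near $w$, and $\mathcal T(w)$ is closed and convex. A hyperplane of $V$ supporting $Z_b$ at $w$ has $\hat z$ strictly on one side, and therefore $y$ strictly on the other. Consequently, $y-w\notin\mathcal T(w)$.

Now consider a constraint $c_j$, $j\in J_b$, that is active at $w$. Then $j\notin J_b(L_b)$, so $c_j=\varphi_j\ge0$ on $V$. Thus $w$ minimizes $c_j$ on $V$, and $\nabla c_j(w)^T(y-w)=0$. The direction $y-w$ therefore satisfies all linearized constraints of the branch $b$ at $w$, so it belongs to $\mathcal T^{lin}_{\rm MPEC}(w)$. Since $\mathcal T(w)$ equals its bipolar, this contradicts MPEC-GCQ.

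(d)⇒(a). For maximal $b$, Lemmas 2.2(a) and 2.3 give $\operatorname{dist}(z,S_b(L_b))\le\kappa r_b(z)$ near $0$. A nearest point has norm at most $2\|z\|$, so it belongs to $Z_b$ when $z$ is small. Every branch $b'$ satisfies $L_{b'}\subseteq L_b$ for some maximal $b$. By Lemma 2.2(c),

$$\operatorname{dist}(z,\mathcal Z)\le\operatorname{dist}(z,Z_b)\le\kappa r_b(z)\le\kappa r_{b'}(z).$$

Minimizing over $b'$ and using (4) proves (a). □

It follows that sufficiently good Hölder bounds improve themselves.

**Corollary 3.3** *Let the gradients $\nabla g_i$ in (1) be locally Lipschitz continuous. If an error bound with exponent $\theta>1/2$ holds at $z^*$, then so does a Lipschitz error bound.*

**Proof.** In the proof of (a)⇒(b) we now have $r(w+td)=O(t^2)$. Hence $\operatorname{dist}(w+td,\mathcal Z)=O(t^{2\theta})=o(t)$, and (b) holds. □

### 3.2 A Slater-type Characterization

The condition MPEC-WSCQ of [6] asks for a single point $\hat z$, common to all $Z_b$, with $g_{\mathcal I_g}(\hat z)<0$. We weaken it in three ways. The point may depend on the branch, only maximal branches count, and some constraints are exempt.

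**Definition 3.4** *The facial Slater condition MPEC-FSCQ holds at $z^*$ if every maximal branch $b$ has a point $\hat z\in Z_b$ such that each $g_i$, $i\in\mathcal I_g$, is negative at $\hat z$ or affine on $z^*+\operatorname{span}L_b$.*

For analytic data, no further weakening is possible.

**Theorem 3.5** *For the MPEC-convex program (1), MPEC-FSCQ at $z^*$ implies a Lipschitz error bound at $z^*$. If $g$ is analytic, then MPEC-FSCQ, the Lipschitz error bound and MPEC-ACQ, all taken at $z^*$, are equivalent.*

**Proof.** Let $b$ be maximal and $V:=\operatorname{span}L_b$. Recall that $c_j=\varphi_j\ge0$ on $V$ for $j\in J_b\setminus J_b(L_b)$.

Under MPEC-FSCQ, such a function $c_j$ cannot be negative at $\hat z\in V$. It is therefore affine on $V$, hence zero on $V$. Thus $Z_b=S_b(L_b)$, and Theorem 3.2 gives the error bound. The error bound implies MPEC-ACQ by the same theorem.

Finally, let $g$ be analytic and let MPEC-ACQ hold at $z^*$. By Theorem 3.1, $Z_b$ has nonempty interior in $V$, and we may choose $\hat z$ as in (6). Each $c_j$ with $j\notin J_b(L_b)$ vanishes on $Z_b$. By analyticity it vanishes on $V$. This is MPEC-FSCQ. □

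### 3.3 The Best Exponent

Throughout this subsection, $g$ is analytic. For a convex analytic function $\varphi\ge0$ with $\varphi(0)=0$, let $\operatorname{ord}(d)$ be the order of the zero of $t\mapsto\varphi(td)$ at $t=0$. This is an even integer, at least $2$, or it is $\infty$, in which case $\varphi$ vanishes on $\mathbb Rd$.

The next lemma follows from the normal form of Schulz [14]. We include a proof.

**Lemma 3.6** *For every integer $s\ge1$, the set $N_s:=\{d\mid\operatorname{ord}(d)>s\}$ is a subspace, and $\operatorname{dist}(z,N_s)\le\kappa\,\varphi(z)^{1/s}$ for $z$ near $0$.*

**Proof.** The inequality $2\varphi(t(d+e))\le\varphi(2td)+\varphi(2te)$ shows that $N_s$ is a subspace. The function $\varphi$ vanishes on $N_\infty:=\bigcap_sN_s$. A finite convex function that is constant on a line is constant on each parallel line [13, Corollary 8.6.1]. By passing to the orthogonal complement of $N_\infty$, we may therefore assume $N_\infty=\{0\}$.

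Choose linear coordinates in which every $N_s$ is spanned by unit vectors $e_k$. Put $s_k:=\operatorname{ord}(e_k)$ and $\Delta_\varepsilon x:=(\varepsilon^{1/s_k}x_k)_k$. By convexity,

$$0\le\varphi(\Delta_\varepsilon x)\le\frac1n\sum_k\varphi(n\varepsilon^{1/s_k}x_ke_k)=O(\varepsilon)$$

for bounded $x$. Give the variable $x_k$ the weight $1/s_k$. The estimate shows that the Taylor series of $\varphi$ has no terms of weight less than $1$. Hence $\varepsilon^{-1}\varphi(\Delta_\varepsilon x)$ converges, uniformly on compact sets, to the part $P$ of weight $1$. This is a nonnegative convex polynomial.

The zero set of $P$ is convex, contains $0$, and contains the line through any two of its points. So it is a subspace. It is invariant under the diagonal maps $\Delta_\varepsilon$, and is therefore spanned by vectors whose nonzero coordinates share one value $s_k=s$. Such a vector $x\ne0$ has order exactly $s$, which gives

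$$P(x)=\lim_{\varepsilon\searrow0}\varepsilon^{-1}\varphi(\varepsilon^{1/s}x)>0.$$

Thus $P$ vanishes only at $0$.

Every $z\ne0$ equals $\Delta_\varepsilon x$ with $\varepsilon=\sum_k|z_k|^{s_k}$ and $\sum_k|x_k|^{s_k}=1$. Uniform convergence on this compact set of points $x$ gives $\sum_k|z_k|^{s_k}\le\kappa\varphi(z)$ near $0$. Since $N_s$ is defined by $z_k=0$ for $s_k\le s$, the assertion follows. □

We write $\operatorname{ord}_j$ and $N_{j,s}$ for the objects belonging to $\varphi_j$. Once the linear part of a constraint vanishes on a cone, its nonlinear part excludes further directions. The following definition records at which scale this happens.

**Definition 3.7** *For a branch $b$, let $L_b^1:=L_b$ and, recursively for integers $\nu\ge2$,*

$$L_b^\nu:=\{d\in L_b\mid \mu\operatorname{ord}_j(d)>\nu\ \text{ for all integers $1\le\mu<\nu$ and all $j\in J_b$ with } a_j\perp L_b^\mu\}.$$

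*Furthermore, let $\mathcal T^\nu(z^*):=\bigcup_bL_b^\nu$.*

The cones $L_b^\nu$ decrease with $\nu$. By Lemma 3.6, each is the intersection of $L_b$ with a subspace. For fixed $b$, let $\nu_j$ be the least $\mu$ with $a_j\perp L_b^\mu$, and let $\nu_j:=\infty$ if there is none. Since all orders are at least $2$,

$$L_b^\nu=\{d\in L_b\mid\nu_j\operatorname{ord}_j(d)>\nu\ \ \forall j\in J_b\}\qquad(\nu\ge1). \tag{7}$$

The next two lemmas give matching upper and lower estimates.

**Lemma 3.8** *For $z$ near $0$, we have $\operatorname{dist}(z,L_b^\nu)\le\kappa\,r_b(z)^{1/\nu}$.*

**Proof.** We use induction on $\nu$. The case $\nu=1$ is Lemma 2.2(a). We may assume $r_b(z)\le1$.

Let $j$ satisfy $\mu:=\nu_j<\nu$. Since $a_j\perp L_b^\mu$, the induction hypothesis gives

$$\varphi_j(z)=c_j(z)-a_j^Tz\le r_b(z)+\|a_j\|\operatorname{dist}(z,L_b^\mu)\le\kappa\,r_b(z)^{1/\mu}.$$

With $s:=\lfloor\nu/\mu\rfloor$, Lemma 3.6 yields

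$$\operatorname{dist}(z,N_{j,s})\le\kappa\,r_b(z)^{1/(\mu s)}\le\kappa\,r_b(z)^{1/\nu}.$$

By (7), $L_b^\nu$ is the intersection of $L_b$ with these subspaces $N_{j,s}$. Hoffman's lemma completes the proof. □

**Lemma 3.9** *For every $d\in L_b^\nu$ there is a curve $z(t)=td+o(t)$ with $r_b(z(t))=O(t^{\nu+1})$ as $t\searrow0$.*

**Proof.** Put $\rho:=t^{\nu+1}$ and $d_\nu:=d$. We take

$$z(t):=\sum_{\mu=1}^\nu\rho^{1/(\mu+1)}d_\mu,\qquad d_\mu\in\operatorname{ri}L_b^\mu\ \ (\mu<\nu),$$

where the scaling of $d_1,\dots,d_{\nu-1}$ is fixed below. Then $z(t)=td+o(t)$.

Fix $j\in J_b$ and let $k:=\min\{\nu_j,\nu\}$. By convexity,

$$\varphi_j(z(t))\le\frac1\nu\sum_{\mu=1}^\nu\varphi_j\big(\nu\rho^{1/(\mu+1)}d_\mu\big).$$

The term with index $\mu$ is $O(\rho^{\operatorname{ord}_j(d_\mu)/(\mu+1)})$, and it is zero if the order is infinite.

- For $\mu<k$, the exponent is at least $2/k$, so the term is $o(\rho^{1/k})$.
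- For $\mu\ge k$, we have $k\operatorname{ord}_j(d_\mu)\ge\mu+1$. If $k=\nu_j$, this follows from (7), because finite orders are integers. If $k=\nu$, then $\mu=\nu$, and it follows from $\operatorname{ord}_j\ge2$. So the term is $O(\rho^{1/k})$.

Therefore

$$\varphi_j(z(t))\le(C_j+o(1))\,\rho^{1/k}, \tag{8}$$

where $C_j$ depends only on $d_k,\dots,d_\nu$.

All products $a_j^Td_\mu$ are nonpositive. If $k=1$, then (8) gives $c_j(z(t))\le\kappa\rho$. If $k\ge2$, then $a_j\not\perp L_b^{k-1}$. Hence $a_j^Td_{k-1}<0$ by (5), and

$$c_j(z(t))\le\big(a_j^Td_{k-1}+C_j+o(1)\big)\rho^{1/k}.$$

For $k=\nu,\nu-1,\dots,2$ in this order, multiply $d_{k-1}$ by a large positive number so that $a_j^Td_{k-1}+C_j<0$ for all $j$ with this value of $k$. These constraints are then satisfied for small $t$. Hence $r_b(z(t))=O(\rho)$. □

It remains to see where the sequence of cones ends.

**Lemma 3.10** *For all large $\nu$ we have $L_b^\nu=T_b$. Moreover, for $z$ near $0$,*

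$$\operatorname{dist}(z,Z_b)\le\kappa\big(\operatorname{dist}(z,T_b)+r_b(z)\big). \tag{9}$$

**Proof.** The cone $L_b^\nu$ is the intersection of $L_b^{\nu-1}$ with a subspace. So the dimension drops whenever the cone changes, and the sequence is eventually equal to some cone $K$.

If $a_j\perp K$, then $\nu_j<\infty$, and (7) shows that $\operatorname{ord}_j=\infty$ on $K$. By Lemma 3.6 the same is true on $\operatorname{span}K$, so $c_j$ vanishes on $\operatorname{span}K$. Thus $S_b(K)\subseteq Z_b$, and Lemma 2.3 gives (9) with $K$ in place of $T_b$.

For $d\in K$, this estimate gives $\operatorname{dist}(td,Z_b)=o(t)$. Hence $K\subseteq T_b$. Conversely, Lemma 3.8 shows that the points of $Z_b$ near $0$ lie in $K$. Hence $T_b\subseteq K$. □

We have obtained a chain

$$\mathcal T^{lin}_{\rm MPEC}(z^*)=\mathcal T^1(z^*)\supseteq\mathcal T^2(z^*)\supseteq\dots\supseteq\mathcal T(z^*)$$

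which reaches the tangent cone after finitely many steps. Define

$$\nu^*:=\min\{\nu\mid\mathcal T^\nu(z^*)=\mathcal T(z^*)\}.$$

MPEC-ACQ is the statement $\nu^*=1$.

**Theorem 3.11** *Let $z^*$ be feasible for the MPEC-convex program (1), and let $g$ be analytic. An error bound with exponent $\theta\in(0,1]$ holds at $z^*$ if and only if $\theta\le1/\nu^*$.*

**Proof.** Let $z$ be near $0$, and choose $b$ with $r_b(z)=r(z)$. By Lemma 3.8, there is $d\in L_b^{\nu^*}$ with $\|z-d\|\le\kappa\,r(z)^{1/\nu^*}$. By the definition of $\nu^*$, the vector $d$ lies in $T_{b'}$ for some branch $b'$, possibly different from $b$. Lemma 2.2(b) gives

$$r_{b'}(z)\le r(z)+\kappa\|z-d\|.$$

Applying (9) to $b'$, we obtain $\operatorname{dist}(z,\mathcal Z)\le\kappa\,r(z)^{1/\nu^*}$. All smaller exponents follow.

Conversely, let $\nu^*\ge2$. There are a branch $b$ and a direction $d\in L_b^{\nu^*-1}\setminus\mathcal T(z^*)$. Lemma 3.9 gives a curve $z(t)=td+o(t)$ with $r(z(t))=O(t^{\nu^*})$. An error bound with $\theta>1/\nu^*$ would imply $\operatorname{dist}(z(t),\mathcal Z)=o(t)$, and hence $d\in\mathcal T(z^*)$. This is a contradiction. □

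**Corollary 3.12** *In the setting of Theorem 3.11, let $q$ be the number of functions $g_i$, $i\in\mathcal I_g$, that are not affine.*

(a) *The number $\nu^*$ is a product of at most $\min\{n,q\}$ finite orders $\operatorname{ord}_j(d)$. In particular, it is $1$ or even.*

(b) *If the $g_i$ are polynomials of degree at most $D\ge2$, then an error bound with exponent $D^{-\min\{n,q\}}$ holds at $z^*$. For $D=2$, the best exponent is a power of $1/2$.*

**Proof.** Call $\nu\ge2$ a *jump* of $b$ if $L_b^\nu\ne L_b^{\nu-1}$. If $\nu^*\ge2$, it is a jump of some branch $b$.

At a jump $\nu$, choose $d\in L_b^{\nu-1}\setminus L_b^\nu$. By (7), some $j$ satisfies $\nu-1<\nu_j\operatorname{ord}_j(d)\le\nu$. Thus

$$\nu=\nu_j\operatorname{ord}_j(d).$$

The constraint $j$ is not affine, since this order is finite. By its definition, $\nu_j$ is either $1$ or a smaller jump.

Repeating the argument factors $\nu^*$ into orders. The constraints used are distinct, since their values $\nu_j$ are distinct. So there are at most $q$ factors. Each factor belongs to a different jump, and each jump lowers the dimension. So there are at most $n$ factors. This proves (a).

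For polynomials of degree at most $D$, every finite order is at most $D$. For $D=2$ it equals $2$. This proves (b). □

For even $D$, the bound in (b) is attained by the familiar system (cf. [4])

$$z_1^D\le0,\qquad z_k^D\le z_{k-1}\quad(k=2,\dots,q),\qquad q\le n.$$

The point with $z_k=t^{D^{q-k}}$ for $k\le q$ has residual $t^{D^q}$, while its distance to the feasible set is at least $t$. For $n\ge3$, the exponent $D^{-n}$ is strictly larger than (2).

## 4 Comparison with Branchwise and Guignard-type Conditions

The first two examples show that the results cannot be obtained by taking the worst branch. In all examples, $z^*=0$.

**Example 4.1** Let $g=z_3^2-z_1$, $h=z_2$, $G=z_1$ and $H=z_2$. The branch $z_1=0$ consists of the origin, and its linearized cone is the $z_3$-axis. So it violates the Abadie condition and has no Slater point. The only maximal branch is $z_2=0$, and it has a Slater point. Theorem 3.5 gives a Lipschitz error bound.

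This bound does not follow from the quasinormality condition for MPECs of [9]. Indeed, $\nabla g(0)+\nabla G(0)=0$, and both $g$ and $G$ are positive at $(t^3,0,t)$ for small $t>0$.

**Example 4.2** Let $g_1=z_1^2-z_2$, $g_2=z_3^2-z_1-z_2$, $G=z_1$ and $H=z_2$. The branch $z_1=0$ has a Slater point, and its tangent cone is $\{d_1=0,\ d_2\ge0\}$. For the branch $z_2=0$, we find

$$L_b^1=\{d_1\ge0,\ d_2=0\},\qquad L_b^2=L_b^3=\{d_1=d_2=0\},\qquad L_b^4=\{0\}.$$

The best exponents of the two branches are therefore $1$ and $1/4$. However, $L_b^2$ already lies in the tangent cone of the first branch, while $L_b^1$ does not. Hence $\nu^*=2$. The best exponent of the MPEC is $1/2$, which is the exponent of neither branch.

Next, MPEC-ACQ at $z^*$ cannot be omitted from Theorem 3.2(c).

**Example 4.3** Let $z=(u,w)\in\mathbb R^2\times\mathbb R^2$, $G=u$, $H=w$ and $g=\|u\|^2-w_1-w_2$. Every feasible point other than $0$ has some $w_i>0$. It satisfies MPEC-WSCQ with $\hat z=(0,w_ie_i)$, and hence MPEC-ACQ.

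At $0$, the three branches other than $w=0$ have Slater points. Their tangent cones contain the four nonnegative coordinate half-axes. Thus $\mathcal T(0)$ and $\mathcal T^{lin}_{\rm MPEC}(0)$ both have convex hull $\mathbb R^4_+$, and MPEC-GCQ holds at every feasible point. But $(1,1,0,0)$ is a linearized direction that is not tangent. So MPEC-ACQ and the Lipschitz error bound fail at $0$.

The last two examples concern the assumptions on the data.

**Example 4.4** Analyticity cannot be dropped from the equivalence in Theorem 3.5. Let $l=0$, $g_1=\max\{0,z_1^2-z_2\}^2$ and $g_2=-z_2$. Then $\mathcal Z=\{z_2\ge z_1^2\}$, and the Abadie condition holds at $0$. The point $(t,0)$ has residual $t^4$, but its distance to $\mathcal Z$ is of order $t^2$.

**Example 4.5** The conclusions can fail if a single complementarity function is a convex polynomial instead of an affine function. Let

$$g_1=z_2-z_1,\qquad g_2=z_3^6-z_1,\qquad G=z_1,\qquad H=z_2+z_3^4.$$

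Then $\mathcal Z=\{z_2=-z_3^4,\ z_1\ge z_3^6\}$. At $0$, the tangent cone and the linearized cone both equal $\{d_1\ge0,\ d_2=0\}$. At every other feasible point, only $H$ and possibly $g_2$ are active, and their gradients are linearly independent. So MPEC-ACQ holds everywhere.

Nevertheless, the best exponent at $0$ is $2/3$. The point $(0,0,t)$ has residual $t^6$ and $H=t^4$. Since $H$ vanishes on $\mathcal Z$, no larger exponent is possible. Conversely,

$$\operatorname{dist}(z,\mathcal Z)\le\max\{0,g_2(z)\}+|H(z)|.$$

If $H\le G$, then $|H|\le r$. Otherwise $|z_1|\le r$, so $z_2\le2r$ and $z_3^6\le2r$, and hence $-r\le H\le2r+(2r)^{2/3}$.

## 5 Summary

For a feasible point $z^*$ of an MPEC-convex program, we have shown that

$$\text{MPEC-WSCQ}\ \Rightarrow\ \text{MPEC-FSCQ}\ \Rightarrow\ \text{Lipschitz error bound}\ \Leftrightarrow\ \text{MPEC-ACQ near }z^*$$

and

$$\text{MPEC-ACQ near }z^*\ \Rightarrow\ \text{MPEC-ACQ at }z^*\ \Leftrightarrow\ \text{Abadie condition on the maximal branches}.$$

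If $g$ is analytic, all conditions from MPEC-FSCQ onwards are equivalent. They then form the case $\nu^*=1$ of Theorem 3.11, by which the best exponent of a local error bound is $1/\nu^*$.
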